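# Tight Bounds for Relative-Error Low-Rank Approximation from Length-Squared Samples

Claude

*Autonomous unpublished manuscript*

Frieze, Kannan and Vempala showed that length-squared sampling finds a rank-$k$ approximation to a matrix $A$, with additive error, in time independent of the size of $A$. Under the same assumptions, our **main result** is an algorithm that finds the description of a matrix $D^*$ of rank at most $k$ with

$$\|A-D^*\|_F^2\le(1+\varepsilon)\min_{\operatorname{rank}(D)\le k}\|A-D\|_F^2+\eta\|A\|_F^2$$

using $\tilde O(k^2/(\varepsilon\eta))$ accesses to $A$ and $\tilde O(k^2/(\varepsilon\eta)+(k/\varepsilon)^\omega)$ time, where $\omega$ is the exponent of matrix multiplication. If the optimal error is an unknown fraction $\tau>0$ of $\|A\|_F^2$, the additive term can be dropped, and the time is $\tilde O(k^2/(\varepsilon^2\tau)+(k/\varepsilon)^\omega)$. The previous bound for relative error contained the terms $k^2/(\varepsilon^4\tau^2)$ and $k^3/\varepsilon^6$, as well as a condition number. For $k\ge2$, we prove that the first term in each of our running times is optimal up to logarithms.

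Additional Key Words and Phrases: Low-rank approximation, sublinear algorithms, ridge leverage scores, lower bounds

## 1. INTRODUCTION

Let $A$ be a nonzero real $m\times n$ matrix, let $D_k$ be a closest matrix of rank at most $k$ in Frobenius norm, and put

$$\tau=\|A-D_k\|_F^2/\|A\|_F^2 .$$

Suppose that entries of $A$ can be sampled according to their squares. The main theorem of [Frieze et al. 2004] comes within $\eta\|A\|_F^2$ of the optimal squared error by decomposing a square submatrix of order $O(\max\{k^4\eta^{-3},k^2\eta^{-4}\})$.

Low-rank models are most useful when $\tau$ is small, and then the additive term can swamp the optimal error. What does it cost to come within a factor $1+\varepsilon$ of the optimum? The best bound we know of is due to [Chepurko et al. 2022]. For matrices of rank at least $2k$, and given estimates of the parameters involved, their running time is

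$$\tilde O\left(\frac{k^2}{\varepsilon^4\tau^2}+\frac{k^2}{\varepsilon^4\tau}\cdot\frac{\|A\|_F^2}{\sigma_k^2}+\frac{k^3}{\varepsilon^6}\right),\tag{1}$$

where $\sigma_k$ is the $k$th singular value. We show that the right dependence is linear in $1/\tau$ and quadratic in $1/\varepsilon$, and that $\sigma_k$ plays no role.

THEOREM 1. *Given $k\ge1$ and $\varepsilon,\eta,\delta\in(0,1)$, put*

$$b=\frac{k(\tau+\eta)}{\varepsilon\tau+\eta}\le\frac k\varepsilon,\qquad W=\frac{k^2(\tau+\eta)}{(\varepsilon\tau+\eta)^2}\le\frac{k^2}{\varepsilon\eta}.$$

*There is a randomized algorithm, which is not told $\tau$, that does the following with probability at least $1-\delta$. It makes $\tilde O(W)$ oracle calls and runs in time $\tilde O(W+b^\omega)$. It outputs at most $k$ vectors, written as linear combinations of $\tilde O(b)$ rows of $A$. Projecting the rows of $A$ onto their span gives a matrix $D^*$ with*

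$$\|A-D^*\|_F^2\le(1+\varepsilon)\|A-D_k\|_F^2+\eta\|A\|_F^2.\tag{2}$$

Here $\tilde O$ hides powers of $\log(k/(\varepsilon\eta\delta))$, and nothing depends on $m$ or $n$. As in the original theorem, $D^*$ can be written out in $O(kmn)$ time. Section 5.2 also produces the original output format $A\sum_tv^{(t)}v^{(t)T}$, with $\tilde O(W)$ calls.

THEOREM 2. *Let $k\ge2$, and let $0<t\le1/10$ and $0<\alpha\le t/40$ be rational. Consider an algorithm that makes at most $q$ oracle calls and outputs $k$ linear combinations of at most $s$ rows. Suppose that whenever $t/2\le\tau\le t$, with probability at least $2/3$, projection onto their span has squared error at most $\|A-D_k\|_F^2+\alpha\|A\|_F^2$. Then*

$$q+ks=\Omega(k^2t/\alpha^2).$$

Since $ks$ is the number of output coefficients, this bounds the running time. Taking $\alpha=\varepsilon t+\eta$ shows that the term $W$ is necessary when $\varepsilon$, $\tau$ and $\eta/\tau$ are below a small constant. For such $\varepsilon$ and $\eta\le\varepsilon/10$, the choice $t=\eta/\varepsilon$ gives the worst-case bound $\Omega(k^2/(\varepsilon\eta))$.

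The algorithm rests on two savings. Suppose $\|A\|_F=1$. Resolving squared singular values of size $\ell$ takes about $1/\ell$ sampled rows and as many columns, but only about $s=k+\tau/\ell$ of the rows need to be kept. The first saving is a test that selects them while reading $\tilde O(s/\ell)$ entries instead of $1/\ell^2$. We call the result a batch.

A batch has only constant accuracy, and enlarging it increases the number of entries quadratically. The second saving is to use one moderately enlarged sample to find a subspace of dimension $O(s)$, and to gain the remaining accuracy by averaging over independent batches. Large singular values would make this average too noisy, so we first remove them by regressing every batch on a fixed one.

Throughout, $M_{(j)}$ is the $j$th column of $M$, $\|M\|$ is its spectral norm, and $|x|$ is Euclidean length.

### 1.1 Sampling assumptions

We use the assumptions of [Frieze et al. 2004]. There are distributions $P_i$ on the rows, and $Q_{j|i}$ on the entries of row $i$, such that

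$$P_iQ_{j|i}\ge c\,A_{ij}^2/\|A\|_F^2$$

for a known constant $c\in(0,1]$. An *oracle call* draws $i$ from $P$, draws $j$ from $Q_{\cdot|i}$ for a given $i$, or returns $A_{ij},P_i,Q_{j|i}$ for a given pair. Theorem 2 holds even if $c=1$ and $\|A\|_F$ is known.

Time is counted in oracle calls and real arithmetic operations. We charge $\tilde O(s^\omega)$ for a product, inverse or spectral decomposition of order $s$ [Demmel et al. 2007]. Like Frieze, Kannan and Vempala, we treat these as exact.

### 1.2 Applications

1.2.1 *Purely relative error.* The additive term can be removed altogether.

COROLLARY 3. *If $\tau>0$, then (2) can be achieved with $\eta=0$ in time $\tilde O(k^2/(\varepsilon^2\tau)+(k/\varepsilon)^\omega)$, without knowledge of $\tau$. The hidden factor is polylogarithmic in $k/(\varepsilon\tau\delta)$.*

This improves on (1). By Theorem 2, for $k\geq2$ and small $\varepsilon$ and $\tau$, the whole running time is optimal up to logarithms once $\tau\le(\varepsilon/k)^{\omega-2}$.

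1.2.2 *Matrices with a small tail.* With $\varepsilon=\eta$, Theorem 1 gives the original additive guarantee from $\tilde O(k^2/\eta+k^2\tau/\eta^2)$ calls. Thus the quadratic dependence on $1/\eta$ is paid only in proportion to the mass outside the top $k$ singular values.

## 2. THE SINGULAR VALUE DECOMPOSITION AND OTHER TOOLS

Let $\Sigma=A^TA$ have eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$. For positive semidefinite $M$, let $\operatorname{tail}(M)$ be the sum of all but its $k$ largest eigenvalues, so that $\|A-D_k\|_F^2=\operatorname{tail}(\Sigma)$. We abbreviate $M+\ell I$ to $M+\ell$, and put

$$d_\ell(M)=\operatorname{tr}M(M+\ell)^{-1}\le k+\operatorname{tail}(M)/\ell .$$

We write $\hat M\approx_{\nu,\ell}M$ if $-\nu(M+\ell)\preceq\hat M-M\preceq\nu(M+\ell)$. A *level* is one of the numbers $1,\frac12,\frac14,\dots$, and $\gamma=1/100$.

Let $\xi=2k/(\varepsilon\eta\delta)$. An event holds *whp* if it fails with probability at most $\xi^{-C}$, for a sufficiently large constant $C$. The integer $\Lambda$ is a sufficiently large constant multiple of $\log\xi$, chosen after all other constants. All sample sizes and reciprocals of levels below are polynomial in $\xi$, so we take union bounds without comment.

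We use the Chernoff bounds, the Johnson–Lindenstrauss lemma, and two further results.

*Bernstein's inequality* [Tropp 2015, Chapter 7]. Let $X_i$ be independent symmetric matrices with mean zero and $\|X_i\|\le R$. Suppose that $\sum\mathbf EX_i^2$ has norm at most $v$ and trace at most $v\xi^{O(1)}$. Then whp $\|\sum X_i\|=O(\sqrt{v\log\xi}+R\log\xi)$, whatever the dimension. By dilation, the same holds for vectors with $v=\sum\mathbf E|X_i|^2$.

*Leverage scores* [Li et al. 2013; Cohen et al. 2015]. If $B$ is an $N\times s$ matrix of rank $s$ with rows $b_i^T$, all the numbers $b_i^T(B^TB)^{-1}b_i$ can be found whp, within a constant factor, in time $\tilde O(Ns+s^\omega)$.

Finally, we normalize $A$. The random variable $A_{ij}^2/(P_iQ_{j|i})$ has mean $\|A\|_F^2$ and is at most $\|A\|_F^2/c$. So after $\Lambda$ draws we can rescale $A$ to have $c/4\le\|A\|_F^2\le c$ whp. Let $a_i$ be row $i$, as a column vector, divided by $\sqrt{P_i}$. Then

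$$(a_i)_j^2\le Q_{j|i},\qquad |a_i|\le1,\qquad \mathbf E_{i\sim P}\,a_ia_i^T=\Sigma .$$

In Sections 3–5 we write $\tau=\operatorname{tail}(\Sigma)$, which changes $\tau$ by a constant factor. It suffices to achieve squared error $\tau+O(\varepsilon\tau+\eta)$, since $\varepsilon$ and $\eta$ may be divided by a constant.

## 3. A THINNED SAMPLE IS CHEAP TO FIND

We begin with a form of ridge leverage score sampling [Cohen et al. 2017; Rudi et al. 2018]. Let $z$ be a random vector with $|z|=O(1)$ and $\mathbf Ezz^T=M$. Fix a level $\ell$ and an integer $L\ge1$, and put $\beta(z)=\ell z^T(M+\ell)^{-1}z$.

A *thinning* draws $N=\Lambda L/\ell$ independent copies $z_i$ and then chooses numbers $p_i\in[\ell,1]$, which must satisfy $p_i=\Theta(\ell+\beta(z_i))$ whp. It keeps each $z_i$ independently with probability $p_i$, giving it weight $1/(Np_i)$. The matrix

$$\hat M=\sum_{i\text{ kept}}\frac{z_iz_i^T}{Np_i}$$

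has mean $M$, and its norm is always $O(1/\ell)$.

LEMMA 1. *A thinning has the following properties whp.*

*(a) It keeps $\tilde O(L(1+d_\ell(M)))$ vectors, of total weight at most 2.*

*(b) $\hat M\approx_{\gamma/\sqrt L,\,\ell}M$ and $\hat M\approx_{\gamma,\,\ell/L}M$.*

*(c) $\operatorname{tail}(\hat M)\le2\operatorname{tail}(M)+\ell$ and $\operatorname{tail}(M)\le4\operatorname{tail}(\hat M)+6k\ell$.*

**Proof.** We apply each concentration bound first to the draws, and then to the decisions to keep them. Part (a) follows from the Chernoff bounds, since $\mathbf E\beta(z)=\ell d_\ell(M)$ and every weight is at most $1/\Lambda$.

In both stages, each summand $Y$, namely $z_iz_i^T/N$ or $z_iz_i^T/(Np_i)$, satisfies

$$Y\preceq O\big(\tfrac1{\Lambda L}\big)(M+\ell)\preceq O\big(\tfrac1\Lambda\big)(M+\ell/L).\tag{3}$$

Conjugate by $(M+\ell)^{-1/2}$ or by $(M+\ell/L)^{-1/2}$. Bernstein's inequality, with $Y^2\preceq\|Y\|Y$, gives (b).

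For (c), let $\Pi$ project away from the top $k$ eigenvectors of $M$. As $Y$ has rank one, (3) gives $\operatorname{tr}\Pi Y=O(1/\Lambda)(\operatorname{tail}(M)+\ell)$. Hence whp $\operatorname{tail}(\hat M)\le\operatorname{tr}\Pi\hat M\le2\operatorname{tail}(M)+\ell$.

Now let $\Pi$ project onto the eigenvectors of $M$ with eigenvalue at most $\ell$. In the same way, $\operatorname{tr}\Pi\hat M\ge\frac12\operatorname{tr}\Pi M-\ell$. Also $\|\Pi\hat M\Pi\|\le2\ell$ by (b). Interlacing gives $\operatorname{tail}(\hat M)\ge\frac12\operatorname{tr}\Pi M-3k\ell$. By (b), the eigenvalues above $\ell$ contribute at most $2\operatorname{tail}(\hat M)$ to $\operatorname{tail}(M)$. Adding the two contributions finishes the proof. □

A *sample* is a matrix $S$ with rows $\sqrt{w_t}\,a_{i_t}^T$, where the indices and weights are known and $w=\sum w_t=O(1)$. Its *column distribution* is $q_j=\sum_tw_tQ_{j|i_t}/w$, which satisfies $|S_{(j)}|^2=O(q_j)$. If $S$ has $s$ rows, we can draw $j$ from $q$ and evaluate $q_j$ and $S_{(j)}$ in time $O(s)$.

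LEMMA 2. *Let $S$ be a sample with $s$ rows. A thinning of $z=S_{(j)}/\sqrt{q_j}$, for which $M=SS^T$, can be carried out whp in time $\tilde O(sL/\ell+(s+s')^\omega)$ with $\tilde O(sL/\ell)$ calls. Here $s'$ is the number of columns kept, which is $\tilde O(s)$ if $L=1$. The result has the form $S\Phi S^T$, where $\Phi\succeq0$ is diagonal and $\mathbf E\Phi\preceq I$.*

**Proof.** Read all $N$ columns, and approximate the leverage scores of the matrix with rows $z_i^T/\sqrt N$ followed by $\sqrt\ell I$. By the first stage of the proof of Lemma 1(b), score $i$ is $\Theta(\beta(z_i)/(N\ell))$. This supplies the $p_i$. A diagonal entry of $\Phi$ has mean 1 if $q_j>0$ and is zero otherwise. □

We cannot afford to read every candidate row in this manner. The next lemma is the substitute. For a sample $S$, put

$$\beta_S(a)=\ell a^T(S^TS+\ell)^{-1}a=\min_xf(x),\qquad f(x)=|a-S^Tx|^2+\ell|x|^2 .$$

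LEMMA 3. *Let $S$ be a sample with $s$ rows. After preprocessing in time $\tilde O(s/\ell+s^\omega)$, one can test any fixed $a=a_i$ against any fixed $p\in[\ell,1]$. Whp the test accepts if $\beta_S(a)\ge p$, rejects if $\beta_S(a)$ is at most a small constant times $p$, and takes time $\tilde O((s+\beta_S(a)/\ell)/p)$. Its time is also at most $\tilde O(s/\ell)$.*

**Proof.** Write $\beta=\beta_S(a)$. We first describe a single trial.

*Preprocessing.* Obtain $\Phi$ from Lemma 2 with $L=1$. For any $a$, let $x$ minimize $f_\Phi(x)=|\Phi^{1/2}(a-S^Tx)|^2+\ell|x|^2$, and put $r=a-S^Tx$. Draw $\Lambda/\ell$ fresh indices $j_1,j_2,\dots$ from $q$. For each power of two $h\le\Lambda/\ell$, let $r^{(h)}$ have coordinates $r_{j_u}/\sqrt{hq_{j_u}}$, $u\le h$.

The vector $x$ is a known linear function of $\tilde O(s)$ entries of $a$, and $r^{(h)}$ is a known linear function of $\tilde O(s+h)$ entries. Multiply these maps in advance by independent Johnson–Lindenstrauss matrices with $\tilde O(1)$ rows. Given $a$, we can then find numbers $X$ and $Y$, in times $\tilde O(s)$ and $\tilde O(s+h)$, such that whp

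$$|x|^2\le X\le2|x|^2,\qquad|r^{(h)}|^2\le Y\le2|r^{(h)}|^2 .$$

*The trial.* Compute $X$. If $\ell X\ge p/8$, set $Y=Z=0$. Otherwise compute $Y$ for the least power of two $h\ge\max\{1,\Lambda X/p\}$, which is at most $\Lambda/\ell$, and compute $Z$ as follows. Call coordinate $j$ *heavy* if $a_j^2>4X|S_{(j)}|^2$, and *light* otherwise. Let $Z$ be the average of $\mathbf 1[j\text{ heavy}]\,a_j^2/Q_{j|i}$ over $\lceil\Lambda/p\rceil$ draws from $Q_{\cdot|i}$.

The trial passes if $\ell X+Y+Z\ge p/8$. Its time is $\tilde O((s+X)/p)$, and also $\tilde O(s/\ell)$. Since $|x^TS_{(j)}|^2\le X|S_{(j)}|^2$, we have

$$\tfrac14a_j^2\le r_j^2\le\tfrac94a_j^2\quad(j\text{ heavy}),\qquad r_j^2=O(Xq_j)\quad(j\text{ light}).$$

*Large scores.* Suppose that $\beta\ge p$ and $\ell X<p/8$. Then $|r|^2\ge7p/8$, because $f(x)\ge\beta$. If the light coordinates contribute at least $p/4$ to $|r|^2$, their contribution to $|r^{(h)}|^2$ is an average of $h$ independent terms of size $O(X)$ and mean at least $p/4$. So $Y\ge p/8$ whp. Otherwise $\mathbf EZ\ge\frac49\cdot\frac58p>p/4$. The terms of $Z$ lie in $[0,1]$, so $Z\ge p/8$ whp. In all cases, a trial with $\beta\ge p$ passes whp.

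*Small scores.* Let $x^*$ minimize $f$. By Lemma 1(b), the Hessian of $f$ is at most twice that of $f_\Phi$. Therefore

$$f(x)-\beta\le2\big(f_\Phi(x^*)-f_\Phi(x)\big)\le2f_\Phi(x^*).$$

Now $\mathbf Ef_\Phi(x^*)\le\beta$. Given $x$ and $X$, we have $\mathbf E|r^{(h)}|^2\le|r|^2$ and $\mathbf EZ\le4|r|^2$. Markov's inequality shows that $\ell X+Y+Z=O(\beta)$ with probability at least $0.9$. Call such a trial good.

*The test.* Use $2\Lambda$ trials, each with its own preprocessing. Compute $X$ in all of them, complete only the $\Lambda$ trials with the smallest $X$, and accept if all of these pass. Whp more than three quarters of the trials would be good if completed. In that case every completed trial has $X=O(\beta/\ell)$, and at least one of them is good. The lemma follows. □

A *batch* at level $\ell$ is the sample produced by a thinning of $z=a_i$, $i\sim P$, with $L=1$.

LEMMA 4. *Suppose we have a sample $S$ with $s$ rows such that $S^TS+\ell$ is within a factor 2 of $\Sigma+\ell$. Then a batch at level $\ell$ can be drawn whp with $\tilde O((s+k+\tau/\ell)/\ell)$ calls, in this time plus $\tilde O(s^\omega)$.*

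**Proof.** For each of the $N=\Lambda/\ell$ candidates, run through $p=1,\frac12,\dots,\ell$. If $p=\ell$ or the test accepts, keep the candidate with weight $1/(Np)$ and stop. Otherwise toss a fair coin to decide between discarding it and continuing.

For the analysis, imagine that all tests are run in advance. Let $p_i$ be the first value at which candidate $i$ would be kept. It survives to that point with probability exactly $p_i$, independently of the others. Also $p_i=\Theta(\ell+\beta(a_i))$ by Lemma 3. So this is a thinning.

The test at $p$ is reached with probability at most $p$. Candidate $i$ therefore costs $\tilde O(s+\beta(a_i)/\ell)$ in expectation over the coins, and at most $\tilde O(s/\ell)$. Since $\mathbf E\beta(a_i)/\ell\le k+\tau/\ell$, the Chernoff bounds give the stated total. □

Observe that a stack of $L$ independent batches, divided by $\sqrt L$, is a thinning with parameter $L$.

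## 4. SAMPLING ALGORITHM

**Algorithm**

(1) (**Measure the residual**) For $\rho=1,\frac12,\dots$, draw a batch at level $\rho$. Use $p_i=1$ at the first level, and Lemma 4 with the previous batch thereafter. Apply Lemma 2 to the batch, at level $\rho$ with $L=1$, and call the result $\hat K_\rho$. Let $\ell_0$ be the first level at which $\operatorname{tail}(\hat K_\rho)\ge7k\rho$ or $k\rho\le\eta$.

(2) (**Choose a level**) Let $\lambda$ be the largest level not exceeding $\min\{\ell_0,\varepsilon\ell_0+\eta/k\}$. Continue the descent to $\lambda$. Let $\mu$ be the $k$th eigenvalue of $\hat K_\lambda$, or 0 if it has fewer than $k$. Let $\ell$ be the largest level in $[\lambda,\ell_0]$ not exceeding $\mu/2$, or $\lambda$ if there is none. Put $L=\ell/\lambda$ and $J=\Lambda L^2$.

(3) (**Sample rows**) Draw independent batches $S_1,\dots,S_J$ at level $\ell$. Let $S$ be the stack of the first $L$, divided by $\sqrt L$.

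(4) (**Sample columns and filter**) Apply Lemma 2 with parameters $\ell,L$ to get $\hat K=S\Phi S^T$. Let the diagonal matrix $\Delta$ hold the $d$ eigenvalues of $\hat K$ above $\ell/4$, and let $U$ hold their orthonormal eigenvectors. Define, implicitly,
$$V=S^TU\Delta^{-1/2},\qquad G=V^TV .$$

(5) (**Average**) Lemma 5 below writes $S_t=Y_tV^T+E_t$ and supplies unbiased estimates of $G$ and $E_tV$. Let $\hat G$ be the symmetric part of the average of $J$ estimates of $G$. For each $t\le J$, draw two independent estimates $Z_t,Z_t'$ of $E_tV$, and put
$$\hat C_t=Y_t+Z_t\hat G^{-1},\qquad \hat C_t'=Y_t+Z_t'\hat G^{-1}.$$
Let $\hat H$ be the symmetric part of $\frac1J\sum_t\hat C_t^T\hat C_t'+\ell\hat G^{-1}$.

(6) (**Compute SVD**) Let $Z$ hold the top $\min\{k,d\}$ eigenvectors of $\hat G^{1/2}\hat H\hat G^{1/2}$. Output the columns of $V^*=V\hat G^{-1/2}Z$, as combinations of the rows of $S$.

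We record what the first four steps guarantee whp. Two applications of Lemma 1(c) give

$$\operatorname{tail}(\hat K_\rho)\le4\tau+3\rho,\qquad \tau\le16\operatorname{tail}(\hat K_\rho)+30k\rho .$$

So $\tau\ge k\rho$ if the tail condition in step 1 holds, and $\tau\le142k\rho$ if it fails. Hence

$$k\ell_0\le\tau+\eta\le286k\ell_0,\qquad k\lambda=\Theta(\varepsilon\tau+\eta).\tag{4}$$

By Lemma 1(b), $\mu+\lambda$ is within a factor $1.03$ of $\sigma_k^2+\lambda$. If $\ell>\lambda$ then $\mu\ge2\ell\ge4\lambda$. If $\ell<\ell_0$ then $\mu<4\ell$. It follows that

$$\ell=\lambda\quad\text{or}\quad\sigma_k^2\ge\ell,\tag{5}$$

$$\sigma_k^2=O(\ell)\quad\text{or}\quad\tau=O(k\ell).\tag{6}$$

Put $K=SS^T$ and $\nu=\gamma/\sqrt L$. Lemma 1(b) gives

$$S_t^TS_t\approx_{\gamma,\ell}\Sigma,\qquad S^TS\approx_{\nu,\ell}\Sigma,\qquad\hat K\approx_{\nu,\ell}K,\qquad\hat K\approx_{\gamma,\lambda}K.\tag{7}$$

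Restricting the third relation to the range of $U$ and to its complement, we get

$$\tfrac12I\preceq G\preceq2I,\qquad\|(I-UU^T)S\|=O(\sqrt\ell).\tag{8}$$

Also $d\le k+4\operatorname{tail}(\hat K)/\ell=O(k\ell_0/\ell)$. So there is a common bound $s=\tilde O(k\ell_0/\ell)$ on $d$ and on the number of rows of every $S_t$.

We turn to the implementation of step 5. The difficulty is that $V$ involves $L$ batches, while each estimate can afford to touch only a constant number.

LEMMA 5. *Whp, matrices $Y_t$ with $\|E_t\|=O(\sqrt\ell)$, where $E_t=S_t-Y_tV^T$, can be computed in time $\tilde O(s/\ell+s^\omega)$ per batch. One can then draw independent unbiased estimates of $G$ and of each $\ell^{-1/2}E_tV$. An estimate always has norm $O(\ell^{-2})$. Whp it has norm $O(1)$ and takes time $\tilde O(s/\ell+s^\omega)$.*

**Proof.** Call a matrix *short* if it has $O(s)$ rows and norm $O(\sqrt\ell)$, and equals $MS'$ for a stack $S'$ of $O(1)$ batches and a known $M$ with $\|M\|=O(1)$.

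Write two short matrices as $MS'$ and $M'S'$ over a common stack. Let $\hat K'$ be the result of applying Lemma 2 to $S'$ with $L=1$. Then $M\hat K'M'^T$ is an unbiased estimate of $(MS')(M'S')^T$. Its norm is always $O(1/\ell)$. Whp its norm is $O(\ell)$, because $\hat K'\preceq2(S'S'^T+\ell)$. So it is enough to express $\sqrt\ell V^T$ and every $E_t$ as averages of short matrices. We can then pick one term of each average at random.

*Regression on the first batch.* By Lemma 2, we can find a quadratic form within a factor 2 of

$$g(y,x)=|S_t^Ty-S_1^Tx|^2+\ell|y|^2+\ell|x|^2 .$$

Its minimizer over $x$ is a linear function $X_t^Ty$. By (7), $\min_xg(y,x)=\ell|y|^2+\beta_{S_1}(S_t^Ty)=O(\ell|y|^2)$. Thus $g(y,X_t^Ty)=O(\ell|y|^2)$. This says that $\|X_t\|=O(1)$ and that $R_t=S_t-X_tS_1$ is short.

Now suppose that

$$B=M_0S_1+\frac1L\sum_{u\le L}M_uS_u,\qquad\|B\|=O(\sqrt\ell),\tag{9}$$

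where $B$ has $O(s)$ rows and all the coefficient matrices are known and have norm $O(1)$. Put $\bar M=M_0+\frac1L\sum_uM_uX_u$. Then $\bar MS_1=B-\frac1L\sum_uM_uR_u$ has norm $O(\sqrt\ell)$. So $B$ is the average of the short matrices $M_uR_u+\bar MS_1$.

*The blocks of $U$.* For $t\le L$, let $U_t$ consist of the rows of $U$ belonging to $S_t$. The definitions give

$$V^T\Phi V=I,\qquad S\Phi V=U\Delta^{1/2},\qquad S_t\Phi V=\sqrt L\,U_t\Delta^{1/2}.$$

For the analysis only, write $S_t=XS+R$ with $X=S_t(S^TS+\ell)^{-1}S^T$ and $R=\ell S_t(S^TS+\ell)^{-1}$. By (7), $\|X\|=O(1)$ and $\|R\|=O(\sqrt\ell)$. Since $S_t$ is $\sqrt L$ times a block of $S$, we have $R=FS$ with $\|F\|^2=O(L)$. The last relation in (7) now gives

$$R\Phi R^T=F\hat KF^T\preceq2(RR^T+\lambda FF^T)\preceq O(\ell)I .$$

Together with $V^T\Phi V=I$, this yields $\|R\Phi V\|=O(\sqrt\ell)$. Therefore

$$\sqrt L\,U_t=XU+R\Phi V\Delta^{-1/2}$$

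has norm $O(1)$. Moreover, by (8),

$$S_t-S_t\Phi VV^T=X(I-UU^T)S+R-R\Phi VV^T$$

has norm $O(\sqrt\ell)$.

*Conclusion.* Put $Y=S_1\Phi V=\sqrt L\,U_1\Delta^{1/2}$. We have shown that both

$$\sqrt\ell\,V^T=\frac1L\sum_{u\le L}\big(\sqrt{\ell L}\,\Delta^{-1/2}U_u^T\big)S_u\quad\text{and}\quad S_1-YV^T=S_1-\frac1L\sum_{u\le L}\big(LU_1U_u^T\big)S_u$$

have the form (9). Take $Y_t=X_tY$. Then $E_t=R_t+X_t(S_1-YV^T)$ is also an average of short matrices. The two matrices $\bar M$ are computed only once. □

## 5. ANALYSIS

We need two perturbation bounds. The first is a weighted version of the argument of [Davis and Kahan 1970].

LEMMA 6. *Let $M,\hat M\succeq0$ satisfy $\hat M\approx_{\nu,\ell}M$ with $\nu\le1/2$, and let $\alpha=\Theta(\ell)$. Let $\Pi$ project onto a span of eigenvectors of $M$ with eigenvalues at least $2\alpha$. Let $\hat\Pi$ project onto the eigenvectors of $\hat M$ with eigenvalues at most $\alpha$. Then $\|\hat\Pi\Pi M^{1/2}\|=O(\nu\sqrt\ell)$.*

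**Proof.** Put $X=\hat\Pi\Pi M^{1/2}$. Taking negative powers of $M$ on the range of $\Pi$, we have

$$X=(\hat M\hat\Pi)X(\Pi M^{-1})+\hat\Pi(M-\hat M)\Pi M^{-1/2}.$$

The first term has norm at most $\|X\|/2$. The second has norm at most

$$\nu\,\|\hat\Pi(M+\ell)^{1/2}\|\,\|(M+\ell)^{1/2}\Pi M^{-1/2}\|=O(\nu\sqrt\ell),$$

since $M+\ell\preceq2(\hat M+\ell)$. □

The second bound says that the cost of distorting the norm involves only $2k$ singular values, rather than the entire tail.

LEMMA 7. *Let $F_1,F_2$ be square, with squared singular values in $[1-\theta,1+\theta]$, where $\theta\le1/2$. Let $F_1DF_2$ be the rank-$k$ truncated SVD of $F_1MF_2$. Then $\|M-D\|\le3\sigma_{k+1}(M)$, and*

$$\|M-D\|_F^2\le\operatorname{tail}(M^TM)+48\theta\sum_{i=k+1}^{3k}\sigma_i(M)^2 .$$

**Proof.** Let $R=M-D$, and let $R'$ be the residual of the truncated SVD of $M$. For every $i$,

$$\sigma_i(R)\le\sigma_{k+i}(F_1MF_2)/(1-\theta)\le3\sigma_{k+i}(M)=3\sigma_i(R').$$

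Let $\|X\|_{(2k)}$ be the Euclidean norm of the $2k$ largest singular values of $X$. The map $\mathcal E(X)=F_1^TF_1XF_2F_2^T-X$ is self-adjoint for the trace inner product, and $\|\mathcal E(X)\|_{(2k)}\le3\theta\|X\|_{(2k)}$. From $\|F_1RF_2\|_F\le\|F_1R'F_2\|_F$ we obtain

$$\|R\|_F^2-\|R'\|_F^2\le\langle R'-R,\ \mathcal E(R'+R)\rangle .$$

The matrix $R'-R$ has rank at most $2k$. By von Neumann's trace inequality, the right side is at most $3\theta(4\|R'\|_{(2k)})^2$. □

**Proof of Theorem 1.** Let $\Pi$ and $\Pi^*$ project onto the ranges of $V$ and $V^*$. Put

$$\bar V=VG^{-1/2},\qquad H=G^{-1}V^T(\Sigma+\ell)VG^{-1},\qquad\theta=1/(2L).$$

The following claims hold whp, and are proved in Section 5.1.

*Claim 1.* Some matrix of rank at most $k$, with rows in the range of $V$, is within squared distance $\tau+O(k\lambda)$ of $A$.

*Claim 2.* $(1-\theta)G\preceq\hat G\preceq(1+\theta)G$ and $(1-\theta)H\preceq\hat H\preceq(1+\theta)H$.

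The columns of $\bar V$ are orthonormal, so Claim 1 says that

$$\|A(I-\Pi)\|_F^2+\operatorname{tail}(\bar V^T\Sigma\bar V)\le\tau+O(k\lambda).\tag{10}$$

If $d\le k$, then $\Pi^*=\Pi$ and this is the required error bound. Otherwise apply Lemma 7 with

$$M=H^{1/2}G^{1/2},\qquad F_1=\hat H^{1/2}H^{-1/2},\qquad F_2=G^{-1/2}\hat G^{1/2}.$$

Claim 2 gives its hypothesis. The columns of $Z$ are the top right singular vectors of $F_1MF_2=\hat H^{1/2}\hat G^{1/2}$. So the row space of $D$ is the range of $G^{1/2}\hat G^{-1/2}Z$, which $\bar V$ maps onto the range of $V^*$. If $\Pi'$ projects onto this row space, then $\Pi^*=\bar V\Pi'\bar V^T$.

We have $M^TM=\bar V^T\Sigma\bar V+\ell$, and hence $\sigma_i(M)^2\le\sigma_i^2+\ell$. In either case of (6), the sum in Lemma 7 is $O(k\ell)$. Since $\theta\ell=\lambda/2$,

$$\begin{aligned}\|A(\Pi-\Pi^*)\|_F^2+(d-k)\ell&=\|M(I-\Pi')\|_F^2\le\|M-D\|_F^2\\&\le\operatorname{tail}(\bar V^T\Sigma\bar V)+(d-k)\ell+O(k\lambda).\end{aligned}$$

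Combining this with (10) and (4) gives

$$\|A-A\Pi^*\|_F^2\le\tau+O(k\lambda)=\tau+O(\varepsilon\tau+\eta).$$

For later use, this bound, the spectral bound of Lemma 7, and (6) also show that

$$\|A(\Pi-\Pi^*)\|^2=O(\ell)\quad\text{or}\quad\|A(\Pi-\Pi^*)\|_F^2=O(k\ell).\tag{11}$$

It remains to count the cost. By (4), $k\ell_0/\lambda=\Theta(b)$ and $k\ell_0/\lambda^2=\Theta(W)$. In steps 1 and 2, every batch has $\tilde O(b)$ rows and every level is at least $\lambda$. These steps therefore take time $\tilde O(b/\lambda+b^\omega)=\tilde O(W+b^\omega)$.

The sample $S$ has at most $Ls=\tilde O(b)$ rows. By Lemma 1(a) and (c), step 4 keeps $\tilde O(b)$ columns. Steps 3–6 thus take time

$$\tilde O\big(L^2s/\ell+L^2s^\omega+b^\omega\big)=\tilde O(W+b^\omega),$$

since $\omega\ge2$. None of the terms with exponent $\omega$ involves oracle calls. □

**Proof of Corollary 3.** For $r=1,2,\dots$, run step 1 with $\eta=2^{-r}$ and failure probability $\delta2^{-r-1}$, until it stops with the tail condition satisfied. By (4), this happens at the latest when $\eta<\tau/286$. Each run takes time $\tilde O(k^2/\tau+k^\omega)$, and the last one finds $\ell_0$ with $\tau/286\le k\ell_0\le\tau$. Now apply Theorem 1 with parameters $\varepsilon/2$, $\eta=\varepsilon k\ell_0/2$ and $\delta/2$. □

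### 5.1 Proof of Claims 1 and 2

Let $\Pi_1$ project onto those of the top $k$ eigenvectors of $\Sigma$ whose eigenvalues are at least $\ell$. By (5), $\|A(I-\Pi_1)\|_F^2\le\tau+k\lambda$. Let $\Pi_2$ and $\Pi_3$ project onto the eigenvectors of $S^TS$ and of $K$, respectively, with eigenvalues above $\ell/2$. Then $S\Pi_2=\Pi_3S$. Two applications of Lemma 6 give

$$\|A\Pi_1(I-\Pi_2)\|=O(\nu\sqrt\ell),\qquad\|\Pi_3(I-UU^T)\|=O(\nu).$$

The rows of $U^TS$ lie in the range of $V$. So, by (8),

$$\|S\Pi_2(I-\Pi)\|=\|\Pi_3(I-UU^T)S(I-\Pi)\|=O(\nu\sqrt\ell).$$

For $x$ in the range of $\Pi_2$, (7) gives $|A\Pi_1x|\le|Ax|=O(|Sx|)$. Hence

$$\|A\Pi_1(I-\Pi)\|\le\|A\Pi_1(I-\Pi_2)\|+\|A\Pi_1\Pi_2(I-\Pi)\|=O(\nu\sqrt\ell)=O(\sqrt\lambda).$$

The matrix $A\Pi_1$ has rank at most $k$, and its columns are orthogonal to those of $A(I-\Pi_1)$. Therefore

$$\|A-A\Pi_1\Pi\|_F^2=\|A(I-\Pi_1)\|_F^2+\|A\Pi_1(I-\Pi)\|_F^2\le\tau+O(k\lambda),$$

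which proves Claim 1.

For Claim 2, condition on the batches, on $V$, and on the preprocessing in Lemma 5. Put $e=\sqrt{(\log\xi)/J}$. By the choice of $\Lambda$, this is an arbitrarily small constant multiple of $\theta$.

The summands below have norm $O(1)$ whp, and norm $\xi^{O(1)}$ always. Replacing a summand by zero when the first bound fails changes its mean by $O(e)$, and whp does not change the sum. So Bernstein's inequality applies as though the first bound always held. In particular $\|\hat G-G\|=O(e)$, which proves the first half of the claim. Condition on $\hat G$ as well.

Put $C_t=S_tVG^{-1}=Y_t+E_tVG^{-1}$. By Lemma 1(b) for the stack of all $J$ batches, the matrix

$$\frac1J\sum_tC_t^TC_t+\ell G^{-1}=G^{-1}V^T\Big(\frac1J\sum_tS_t^TS_t+\ell\Big)VG^{-1}$$

lies between $(1-e)H$ and $(1+e)H$. Also $\|C_tH^{-1/2}\|=O(1)$ by (7), and $H\succeq\ell G^{-1}\succeq\frac\ell2I$. Lemma 5 now shows that $\|\hat C_tH^{-1/2}\|=O(1)$ whp, and that

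$$\|(\mathbf E\hat C_t-C_t)H^{-1/2}\|=\|E_tV(\hat G^{-1}-G^{-1})H^{-1/2}\|=O(e).$$

Since $\hat C_t$ and $\hat C_t'$ are independent, it follows that $H^{-1/2}(\mathbf E\hat H)H^{-1/2}$ is within $O(e)$ of $I$. By Bernstein's inequality, $H^{-1/2}\hat HH^{-1/2}$ is within $O(e)$ of its mean. □

### 5.2 Normalizing the output

PROPOSITION 4. *With $\tilde O(W)$ further calls and $\tilde O(k^{\omega-2}W)$ further time, one can whp find a basis $\tilde V$ of the same span such that $D^*=A\tilde V\tilde V^T$ also satisfies (2).*

**Proof.** Draw $N=\Lambda/\lambda$ indices $j$ from the column distribution of $S$. Let $\Gamma$ be the average of $V^{*T}e_je_j^TV^*/q_j$, where $e_j$ is the $j$th coordinate vector, and output $\tilde V=V^*\Gamma^{-1/2}$. This has the stated cost.

Put $u=\Pi e_j/\sqrt{q_j}$ and $z=\Pi^*u$. Then $\mathbf Euu^T=\Pi$ and $\mathbf Ezz^T=\Pi^*$. Since $|V^Te_j|^2\le4|S_{(j)}|^2/\ell$, we have $|z|^2\le|u|^2=O(1/\ell)$. So whp the average $\hat\Pi$ of the matrices $zz^T$ is within $1/2$ of $\Pi^*$. Its pseudoinverse is $\tilde V\tilde V^T$. The squared error therefore increases by

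$$\|A(\Pi^*-\hat\Pi^+)\|_F^2\le4\|A(\hat\Pi-\Pi^*)\|_F^2 .$$

From $S\Pi=UU^TS+(I-UU^T)S\Pi$ and (8), we get $|Su|=O(1)$. Then $|Au|=O(1)$ by (7). Now $Az=Au-A(\Pi-\Pi^*)u$. In either case of (11), it follows that $|Az|^2|z|^2$ is always $O(k/\ell)$ and has mean $O(k)$. Bernstein's inequality, with the matrices $Azz^T$ regarded as vectors, gives $\|A(\hat\Pi-\Pi^*)\|_F^2=O(k\lambda)$ whp. □

## 6. A MATCHING LOWER BOUND

The hard matrices consist of blocks of ones. A good approximation must compare the sizes of rare blocks, and identifying the block of a row takes about $k$ calls.

**Proof of Theorem 2.** Put $h=\lfloor k/2\rfloor$, $g=k-h$ and $\zeta=20\alpha/t\le1/2$. There are $g$ *common* classes, and $2h$ *rare* classes $(u,\pm)$ for $u\le h$. For a hidden vector $y\in\{\pm1\}^h$, class $(u,\pm)$ contains a fraction $(1\pm y_u\zeta)t/h$ of the rows. Each common class contains a fraction $(1-2t)/g\ge2t/h$. The columns are divided equally among all classes.

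Assign rows and columns at random subject to these counts. Set $A_{ij}=1$ if row $i$ and column $j$ have the same class, and $A_{ij}=0$ otherwise. All rows have the same known norm. Thus $P$ is uniform, and $Q_{\cdot|i}$ is uniform on the columns in the class of $i$.

*A good output nearly determines $y$.* The right singular vectors are the normalized indicators of the column classes. The squared singular values, divided by $\|A\|_F^2$, are the row fractions $f_\kappa$ of the classes $\kappa$. In particular $\tau=(1-\zeta)t$.

Let $x_\kappa\in[0,1]$ be the squared length of the projection of singular vector $\kappa$ onto the output span. Since $\sum x_\kappa\le k$, the excess error divided by $\|A\|_F^2$ is at least

$$\sum_{\text{top }k}(f_\kappa-t/h)(1-x_\kappa)+\sum_{\text{others}}(t/h-f_\kappa)x_\kappa .$$

Guess $y_u$ according to which of $x_{(u,+)}$ and $x_{(u,-)}$ is larger. Each wrong guess contributes at least $\zeta t/h$ to this sum of nonnegative terms. So a successful output leads to at most $h/20$ wrong guesses, and the expected fraction of wrong guesses is at most $1/3+1/20$. The guesses are determined by the output coefficients and the classes of the $s$ output rows.

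*An ideal experiment.* Let $m,n\to\infty$ with the other parameters fixed. Up to a total variation error that tends to zero uniformly over algorithms, the interaction is as follows. Each new row has an independent class with distribution $f$. Each new column named by the algorithm has an independent uniform class. A column drawn from row $i$ is a new name for an object already present, namely $i$. An entry query compares the classes of two objects.

The *type* of a class is $u$ for $(u,\pm)$, and the class itself if it is common. The distribution of types does not depend on $y$. We help the algorithm by revealing the class of every named column. We also reveal the class of a row in each of these situations:

1. it is compared with another object of the same type;
2. it is about to exceed $g/2$ comparisons;
3. it is used in the output.

*Few rare rows are revealed.* An unrevealed row has been in at most $g/2$ comparisons, each showing only that two types differ. Condition on the history and on the types of all other objects. The type of this row then has its prior distribution with at most $g/2$ types excluded. The remaining types have mass at least $(1-2t)/2\ge0.4$. So each rare type has conditional probability at most $5t/h$.

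Rule 1 therefore reveals at most $10t/h$ rare rows per query in expectation. Rules 2 and 3 apply at most $4q/g+s$ times, and each application finds a rare row with probability at most $5t$. If $N_u$ counts the revealed rows of type $u$, then for every $y$,

$$\sum_u\mathbf EN_u=O\big(t(q/k+s)\big).$$

*Many must be revealed.* We use Assouad's argument. Changing $y_u$ affects the conditional distribution of the next observation only when that observation is the sign of a newly revealed row of type $u$. By the chain rule, the Kullback–Leibler divergence between the two distributions of the history is $O(\zeta^2)\mathbf EN_u$.

On the other hand, the expected fraction of wrong guesses is below $0.39$. So the total variation distance between these distributions, averaged over $u$ and uniform $y$, is at least $0.22$. By Pinsker's inequality, the average divergence is $\Omega(1)$. Thus $\zeta^2t(q/k+s)=\Omega(k)$, which gives $q+ks=\Omega(k^2t/\alpha^2)$. □

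## 7. RECENT WORK

The submatrix of [Frieze et al. 2004] was reduced to order $O(k^2/\eta^4)$ in [Drineas et al. 2006]. Relative error was achieved in [Deshpande and Vempala 2006; Sarlós 2006; Clarkson and Woodruff 2013] by algorithms that read the whole matrix. For positive semidefinite matrices, $\tilde O(nk/\varepsilon)$ entries suffice [Bakshi et al. 2020].

The sampling model was revived by [Tang 2019] as a classical counterpart of quantum data access. The closest work to ours is [Chepurko et al. 2022], which observed that a length-squared sample contains a ridge leverage score sample and obtained (1). That algorithm reads the full sampled submatrix before thinning it. It also returns a factorization from which one can sample, a task we do not address.

Several of our tools are borrowed. Lowering the regularization geometrically appears in [Li et al. 2013; Rudi et al. 2018]. The use of random projections to estimate scores is from [Spielman and Srivastava 2008], and the regression step in Lemma 3 is in the style of [Sarlós 2006]. That sparse unbiased estimates of a sampled submatrix can save a factor $\varepsilon^{-2}$ was shown for singular value transformation in [Bakshi and Tang 2024]. Matching the accuracy to the size of an eigenvalue is central to [Swartworth and Woodruff 2025] and to the eigenvector algorithms of [Bhattacharjee et al. 2026]. The main new ingredients here are the test in Lemma 3, the estimates in Lemma 5, and the lower bound.

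Lower bounds for other tasks in this model appear in [Mande and Shao 2024; Chakrabarti et al. 2026]. The latter paper proves a nearly quartic bound in $\|A\|_F/\|A\|$ for sampling from a principal component at constant accuracy. The factor $k$ per row in our bound has the same origin as in clustering with same-cluster queries; see [Mazumdar and Saha 2017].

We have not shown that the term $b^\omega$ is necessary. It remains open whether time $\tilde O(k^{\omega-2}W)$ is possible for all parameters.
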